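# A trust region algorithm of order √6 for smooth nonconvex multiobjective optimization, with a matching dimension-independent bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A trust region algorithm for unconstrained multiobjective optimization is studied. Like the method of Carrizo, Lotito and Maciel (Math Program 159:339–369, 2016), it evaluates the objectives, their Jacobian and their Hessians once per iteration. If the Hessians are bounded and one objective is bounded below, every accumulation point is critical. If one of these points satisfies a second order sufficient condition and the fourth derivatives are Lipschitz continuous near it, the iterates converge with r-order at least √6 instead of 2. No convexity is required. The order is also determined for every Hölder class from Lipschitz Hessians upwards, and the algorithm attains it without knowing the class. It is proved that no deterministic method alternating one Jacobian and one Hessian evaluation can guarantee a higher order with constants independent of the dimension.

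**Keywords** Multiobjective optimization · Trust region · Order of convergence · Lower bounds

**Mathematics Subject Classification** 90C29 · 65K05 · 49M15

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m)^T:\mathbb R^n\to\mathbb R^m .$$

Inequalities between vectors are componentwise. A point $x^*$ is *Pareto optimal* when $F(y)\le F(x^*)$ implies $F(y)=F(x^*)$. It is a *strict local Pareto point* when no other nearby point $y$ satisfies $F(y)\le F(x^*)$.

Fliege, Graña Drummond and Svaiter [11] extended Newton's method to this problem. Carrizo, Lotito and Maciel [4] globalized it with a trust region. They proved q-quadratic convergence when all the Hessians are Lipschitz continuous and positive definite [4, Theorem 4]. Quadratic rates under strong convexity assumptions have since been obtained for safeguarded, proximal and cubically regularized methods [6, 12, 13]. The regularization method of [3] uses derivatives of higher order. We know of no order above two for a multiobjective method that uses one Jacobian and one set of Hessians per iteration.

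For systems of equations, such orders are obtained by moving the point where the derivative is evaluated. The midpoint method of King [15] and Werner [20] has order $1+\sqrt2$. Jarratt's formula [14], followed by a correction, has order six with two residuals and two Jacobians [9, 17]. We borrow these quadrature ideas. They do not apply directly here, since criticality is not a smooth system, the multipliers need not be unique, and every objective has to decrease.

Write $p=l+\nu\ge2$, with $l$ an integer and $0<\nu\le1$. A function has *smoothness* $p$ if its derivative of order $l+1$ is $\nu$-Hölder continuous. Thus $p=2$ means Lipschitz Hessians, and $p=4$ means Lipschitz fourth derivatives. Define

$$\tau(p)=\begin{cases}p,&2\le p\le1+\sqrt2,\\ 1+\sqrt2,&1+\sqrt2\le p\le1+2\sqrt2,\\ \sqrt{p+2},&1+2\sqrt2\le p\le4,\\ \sqrt6,&p\ge4.\end{cases}$$

Under the hypotheses of its global analysis, our algorithm converges with r-order at least $\tau(p)$ to any accumulation point that satisfies a second order sufficient condition and near which $F$ has smoothness $p$ (Theorem 2). It does not use the value of $p$. For $p\ge4$, the exponent gained in two iterations is six, against four in [4].

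Conversely, $\tau(p)$ is the best dimension-independent order of deterministic methods that alternate Jacobian and Hessian evaluations (Theorem 3). Unlimited memory and additional function values are allowed. The proof uses the resisting oracle of Nemirovsky and Yudin [16], which was applied to Hessian information in [1]. The recent order barriers [5, 7] concern methods without memory and rest on scalar examples. Such examples cannot give our bound, because in one variable memory raises the order above $\sqrt6$ [2].

Section 2 treats the subproblem and an error bound, and Sect. 3 states the algorithm. Global and local convergence are analyzed in Sects. 4 and 5. The lower bound is proved in Sect. 6, and Sect. 7 contains the conclusions.

## 2 The subproblem and the optimality conditions

All norms are Euclidean or induced by the Euclidean norm. For a family of vectors $g=(g_1,\dots,g_m)$, let

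$$\omega(g)=\min\Big\{\Big\|\sum_j\lambda_jg_j\Big\|:\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$

Clearly

$$|\omega(g)-\omega(g')|\le\max_j\|g_j-g_j'\|.\tag{1}$$

We write $\omega(x)$ when $g_j=\nabla f_j(x)$. The point $x$ is *critical* if $\omega(x)=0$, and the minimizing vectors $\lambda$ are then its *multipliers*.

Given $g$, symmetric matrices $B=(B_1,\dots,B_m)$ and $r>0$, consider the subproblem

$$\min_{\|s\|\le r}\ \max_j q_j(s),\qquad q_j(s)=g_j^Ts+\tfrac12s^TB_js.\tag{2}$$

This is the subproblem of [4] without its additional linear constraints. A global solution will not be needed. A vector $s$ with $\|s\|\le r$ is an *acceptable step* for $(g,B,r)$ if

$$\max_jq_j(s)\le-\tfrac12\,\omega(g)\min\Big\{r,\frac{\omega(g)}{1+\max_j\|B_j\|}\Big\}\tag{3}$$

and, whenever $\|s\|<r$, the family $g+Bs=(g_j+B_js)_j$ satisfies $\omega(g+Bs)=0$.

**Lemma 1** *Every solution of (2) is an acceptable step.*

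*Proof* If $\omega(g)=0$, (3) follows by comparison with $s=0$. Otherwise, let $\bar g$ be the element of least norm of the convex hull of the $g_j$, and let $v=-\bar g/\|\bar g\|$. Then $g_j^Tv\le-\omega(g)$ for all $j$. Comparison with $av$, where $a$ is the minimum in (3), gives (3). At an interior solution no direction decreases all the $q_j$ to first order, so $\omega(g+Bs)=0$. □

We say that a critical point $x^*$ satisfies the *second order sufficient condition* if

$$\sum_j\lambda_j\,v^T\nabla^2f_j(x^*)v>0\tag{4}$$

for every multiplier $\lambda$ and every $v\ne0$ such that $\nabla f_j(x^*)^Tv\le0$ for all $j$. This is the analogue of Robinson's condition in nonlinear programming [18]. It holds if all the Hessians are positive definite, but it is weaker.

*Example 1* Let $f_1=x_1-x_1^2+x_2^2$ and $f_2=-x_1-x_1^2-x_2^2/2$. At the origin, $\lambda=(\frac12,\frac12)$ and the relevant directions have $v_1=0$. Hence (4) holds, although no convex combination of the Hessians is positive semidefinite.

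**Lemma 2** *Let $x^*$ be a critical point satisfying (4). There exist $\delta,K>0$ with the following property. If*

$$\|g_j-\nabla f_j(x^*)\|\le\delta,\quad\|B_j-\nabla^2f_j(x^*)\|\le\delta,\quad\|s\|\le\delta,\quad q_j(s)\le0$$

*for all $j$, then $\|s\|\le K\omega(g)$.*

*Proof* Otherwise there are data $(g^i,B^i)$ converging to the derivatives at $x^*$, and nonzero vectors $s^i\to0$, with $q^i_j(s^i)\le0$ and $\omega(g^i)/\|s^i\|\to0$. Let $\lambda^i$ attain $\omega(g^i)$. Along a subsequence, $\lambda^i$ converges to a multiplier $\lambda$, and $v^i=s^i/\|s^i\|$ converges to a unit vector $v$.

Dividing $q_j^i(s^i)\le0$ by $\|s^i\|$ gives $\nabla f_j(x^*)^Tv\le0$ in the limit. Combining the same inequalities with the weights $\lambda^i_j$ gives

$$\tfrac12\sum_j\lambda_j^i(v^i)^TB^i_jv^i\le\omega(g^i)/\|s^i\|\to0,$$

which contradicts (4). □

*Remark 1* For $F\in C^2$ we have $f_j(y)-f_j(x)=\nabla f_j(x)^T(y-x)+\frac12(y-x)^TA_j(y-x)$, where $A_j$ is an average of $\nabla^2f_j$ over $[x,y]$. Hence, for $x$ and $y$ near $x^*$,

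$$F(y)\le F(x)\ \Longrightarrow\ \|y-x\|\le K\omega(x).\tag{5}$$

Taking $x=x^*$ shows that $x^*$ is a strict local Pareto point.

## 3 The trust region algorithm

Each iteration first computes a step $s_k$ with the available matrices $B^k$. The Hessians are then evaluated at a point $z_k$ on that step. They are used to estimate the gradients and the Hessians at $x_k+s_k$, and a correction $d_k$ is computed from these estimates.

With $H_j=\nabla^2f_j(z_k)$, the three kinds of iteration are the following.

| Kind | $z_k$ | $\bar B_j$ | $B_j^{k+1}$ |
|---|---|---|---|
| endpoint | $x_k+s_k$ | $B_j^k$ | $H_j$ |
| midpoint | $x_k+\frac12s_k$ | $H_j$ | $H_j$ |
| Radau | $x_k+\frac23s_k$ | $\frac14B^k_j+\frac34H_j$ | $\frac32H_j-\frac12B^k_j$ |

A Radau iteration is allowed only at $k=0$ or right after an endpoint iteration.

**Algorithm 1** Choose $x_0$, $\Delta_0>0$ and $0<\eta<1$. Set $B^0_j=\nabla^2f_j(x_0)$ and $k=0$.

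1. Evaluate $g^k_j=\nabla f_j(x_k)$ and $\omega_k=\omega(g^k)$. If $\omega_k=0$, stop.
2. Set $r_k=\min\{\Delta_k,\sqrt{\omega_k}\}$. Compute an acceptable step $s_k$ for $(g^k,B^k,r_k)$, and let $t_k<0$ be its objective value in (2).
3. Choose the kind of iteration and evaluate the Hessians at $z_k$. Form $\bar B$, $B^{k+1}$ and $\tilde g=g^k+\bar Bs_k$.
4. In an endpoint iteration set $d_k=0$. Otherwise compute an acceptable step $d_k$ for $(\tilde g,B^{k+1},\|s_k\|/2)$.
5. Set $\rho^j_k=\big(f_j(x_k)-f_j(x_k+s_k+d_k)\big)/(-t_k)$. If $\rho_k^j\ge\eta$ for all $j$, the iteration is *successful*: set $x_{k+1}=x_k+s_k+d_k$ and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=r_k/2$.
6. Increase $k$ by one and return to step 1.

A common predicted reduction is also used in [19], and radii tending to zero appear in [10]. The kind of iteration is selected as follows.

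**Rule 1** Perform *pairs* consisting of a Radau iteration $k$ and an endpoint iteration $k+1$. A pair *fails* if $\omega_{k+2}>\omega_k^{3+2\sqrt2}$. After the $i$-th failure, perform $i$ midpoint iterations and one endpoint iteration, and then resume the pairs.

## 4 Global convergence analysis

From now on the algorithm is supposed not to stop. The results of this section hold for any allowed choice of the kinds of iteration. We assume:

**(A1)** $F\in C^2(\mathbb R^n,\mathbb R^m)$.

**(A2)** There is $\kappa\ge1$ such that $\|\nabla^2f_j(x)\|\le\kappa$ for all $x$ and $j$.

**(A3)** One of the objectives, say $f_1$, is bounded below.

In a Radau iteration the $B^k_j$ are true Hessians at some point. Hence all the matrices in the algorithm have norm at most $2\kappa$, and (3) gives

$$-t_k\ge\tfrac12\omega_k\min\{r_k,\omega_k/(3\kappa)\}.\tag{6}$$

Let $\mu_k\le3\kappa$ be the largest distance between $\nabla^2f_j(y)$ and one of $B^k_j$, $\bar B_j$, $B_j^{k+1}$, over all $j$ and all $y\in[x_k,x_k+s_k+d_k]$.

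**Lemma 3** *For all $j$ and $k$, $\rho_k^j\ge1-2\mu_k\|s_k\|^2/(-t_k)$.*

*Proof* Write $s=s_k$ and $d=d_k$. Let $q_j$ and $\tilde q_j$ be the models built on $(g^k,B^k)$ and $(\tilde g,B^{k+1})$, so that $q_j(s)\le t_k$ and $\tilde q_j(d)\le0$. With $A_j$ as in Remark 1,

$$\begin{aligned}&f_j(x_k+s+d)-f_j(x_k)-q_j(s)-\tilde q_j(d)\\&\quad=\tfrac12s^T(A_j-B_j^k)s+d^T(A_j-\bar B_j)s+\tfrac12d^T(A_j-B_j^{k+1})d.\end{aligned}$$

The right side is at most $\frac12\mu_k(\|s\|+\|d\|)^2\le2\mu_k\|s\|^2$. □

**Theorem 1** *Under (A1)–(A3), $\omega_k\to0$. In particular, every accumulation point of $\{x_k\}$ is critical.*

*Proof* Let $c_0=(1-\eta)/(12\kappa)$. By (6) and Lemma 3, an iteration with $r_k\le c_0\omega_k$ is successful.

Suppose that $\omega_k\ge\epsilon>0$ for all large $k$. A late unsuccessful iteration then leaves $\Delta_{k+1}>c_0\epsilon/2$. Thus $r_k$ is bounded away from zero, and infinitely many iterations are successful. By (6), each of them decreases $f_1$ by at least a fixed amount, against (A3). Hence $\liminf\omega_k=0$.

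Suppose now that $\omega_k\ge2\epsilon$ for infinitely many $k$. For such a $k$, let $k'>k$ be the first index with $\omega_{k'}<\epsilon$. A successful iteration $i\in[k,k')$ decreases $f_1$ by at least $\frac12\eta\epsilon\min\{r_i,\epsilon/(3\kappa)\}$. The decreases tend to zero, so for large $k$ this minimum equals $r_i$. Since $\|x_{i+1}-x_i\|\le\frac32r_i$,

$$\|x_{k'}-x_k\|\le\frac{3}{\eta\epsilon}\big(f_1(x_k)-f_1(x_{k'})\big)\to0 .$$

This is impossible, because (1) gives $\epsilon<\omega_k-\omega_{k'}\le\kappa\|x_{k'}-x_k\|$. □

## 5 The local convergence analysis

We add two assumptions.

**(A4)** The sequence $\{x_k\}$ has an accumulation point $x^*$ satisfying (4).

**(A5)** Near $x^*$, every $f_j$ has smoothness $p\ge2$.

Since $\tau$ is constant for $p\ge4$, we take $p\le4$ in the proofs. The letter $C$ denotes constants independent of $k$.

**Lemma 4** *Under (A1)–(A4), $x_k\to x^*$. For large $k$ the iteration is successful, and*

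$$\omega_k/\kappa\le\|x_k-x^*\|\le K\omega_k,\qquad\|s_k\|\le K\omega_k,\tag{7}$$

$$\|d_k\|\le K\max_j\|\bar B_j-B_j^k\|\,\|s_k\|,\qquad\omega(\tilde g+B^{k+1}d_k)=0.\tag{8}$$

*Proof* The values $F(x_k)$ decrease to $F(x^*)$, so $F$ takes this value at every accumulation point. By Remark 1, $x^*$ is an isolated accumulation point. Moreover $\|x_{k+1}-x_k\|\le\frac32\sqrt{\omega_k}\to0$. If the sequence did not converge, infinitely many iterates would lie in every sufficiently small shell $\epsilon\le\|x-x^*\|\le2\epsilon$, and these shells would contain other accumulation points. Hence $x_k\to x^*$.

It follows that $z_k\to x^*$, that the matrices of the algorithm converge to the Hessians at $x^*$, and that $\mu_k\to0$. The inequalities (7) follow from (1), (5) and Lemma 2.

By (6) and (7), $-t_k\ge c\|s_k\|^2$ with a fixed $c>0$. Lemma 3 then shows that all late iterations are successful. Consequently $\Delta_k$ is bounded away from zero, and $\|s_k\|\le K\omega_k<r_k$ for large $k$. Thus $\omega(g^k+B^ks_k)=0$, which proves (8) for endpoint iterations.

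For the other kinds, (1) gives $\omega(\tilde g)\le\max_j\|\bar B_j-B^k_j\|\,\|s_k\|$. Lemma 2, applied to the second subproblem, yields the first part of (8). In particular $\|d_k\|<\|s_k\|/2$ for large $k$, and the second part follows from acceptability. □

Let $b_k=\max_j\|B^k_j-\nabla^2f_j(x_k)\|$.

**Lemma 5** *Assume (A1)–(A5) with $p\le4$. For large $k$ we have $b_{k+1}\le C\omega_k$, and:*

*(a) in an endpoint iteration, $b_{k+1}=0$ and $\omega_{k+1}\le C(b_k+\omega_k)\omega_k$;*

*(b) in a midpoint iteration, $\omega_{k+1}\le C\big(\omega_k^{\min\{p,3\}}+b_k\omega_k^2\big)$;*

*(c) in a Radau iteration, $\omega_{k+1}\le C\omega_k^p$, and $b_{k+1}\le C\omega_k^2$ if $p\ge3$.*

*Proof* Late iterations are successful. Hence $b_{k+1}=0$ after an endpoint iteration, and $b_k=0$ in a Radau iteration. The bound $b_{k+1}\le C\omega_k$ follows from (7) and the Lipschitz continuity of the Hessians.

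Put $w=x_k+s_k$. By (1) and (8),

$$\begin{aligned}\omega_{k+1}&\le\max_j\|\nabla f_j(w+d_k)-\tilde g_j-B_j^{k+1}d_k\|\\&\le\max_j\|\nabla f_j(w)-\tilde g_j\|+C(b_{k+1}+\|d_k\|)\|d_k\|.\end{aligned}\tag{9}$$

Furthermore,

$$\nabla f_j(w)-\tilde g_j=\int_0^1\nabla^2f_j(x_k+ts_k)s_k\,dt-\bar B_js_k.\tag{10}$$

In case (a), $d_k=0$ and the norm of (10) is at most $C(b_k+\omega_k)\omega_k$.

The integrand in (10) differs from its Taylor polynomial of degree $l-1$ by $O(\|s_k\|^p)$. In case (b), (10) is the error of the midpoint rule, which is exact in degree one. It is therefore $O(\omega_k^{\min\{p,3\}})$. By (8), $\|d_k\|\le C(b_k+\omega_k)\omega_k$, and (9) gives (b).

In case (c), (10) is the error of the rule with nodes $0,\frac23$ and weights $\frac14,\frac34$. This rule is exact in degree two, so the error is $O(\omega_k^p)$. By (8), $\|d_k\|\le C\omega_k^2$. If $p\le3$, the last term of (9) is $O(\omega_k^3)$. If $p\ge3$, linear extrapolation gives $B_j^{k+1}=\nabla^2f_j(w)+O(\omega_k^2)$. Then $b_{k+1}\le C\omega_k^2$, and that term is $O(\omega_k^4)$. □

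**Theorem 2** *Assume (A1)–(A5). Then $x_k$ converges to the strict local Pareto point $x^*$, and the following statements hold.*

*(i) With Rule 1, the r-order of convergence is at least $\tau(p)$, that is,*

$$\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}\ge\tau(p).$$

*(ii) With Rule 1 and $p\ge4$, $\|x_{k+2}-x^*\|\le C\|x_k-x^*\|^6$ for all large $k$ of one parity.*

*(iii) With midpoint iterations only, the convergence is at least q-quadratic.*

*Proof* Convergence was shown in Lemma 4, and (iii) follows from (7) and Lemma 5(b).

Consider Rule 1. Let $L_k=\log(1/\omega_k)$ and fix $1<T<\tau(p)$. By Lemma 5, $L_k$ is eventually nondecreasing.

Suppose first that $p>1+2\sqrt2$. Parts (c) and (a) of Lemma 5 show that every late pair satisfies

$$\omega_{k+2}\le C(\omega_k^2+\omega_k^p)\,\omega_k^p\le C\omega_k^{p+2}.$$

Since $p+2>3+2\sqrt2$, only finitely many pairs fail. From then on only pairs are performed, and $L_{k+2}\ge T^2L_k$ for late pairs. Together with (7), this proves (ii), and (i) in this range.

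Suppose now that $p\le1+2\sqrt2$, so that $T<\min\{p,1+\sqrt2\}$. A pair that does not fail multiplies $L_k$ by at least $3+2\sqrt2>T^2$. In a late block of midpoint iterations starting at $k_0$, we claim that

$$L_{k_0+i}\ge T^{i-1}L_{k_0}.$$

This is clear for $i=0,1$. Lemma 5(b) and $b_k\le C\omega_{k-1}$ give

$$L_{k+1}\ge\min\{pL_k,\ 3L_k,\ 2L_k+L_{k-1}\}-C .$$

The claim follows by induction, because $\min\{pT,3T,2T+1\}>T^2$ and $L_{k_0}$ is large.

Compared with a gain of $T$ per iteration, each failure therefore loses at most four factors $T$. Two are lost in the pair, one in the block and one in the endpoint iteration. There are at most $\sqrt{2k}+1$ failures in $k$ iterations. Thus, if a late pair starts at $k_1$,

$$L_k\ge T^{\,k-k_1-4\sqrt{2k}-5}L_{k_1}\qquad(k\ge k_1).\tag{11}$$

This inequality also holds in the first range of $p$. Since $T<\tau(p)$ is arbitrary, (i) follows from (7). □

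*Remark 2* For $p=2$, statement (iii) gives the q-quadratic rate of [4] with positive definiteness replaced by (4). None of the statements requires a unique multiplier, strict complementarity or a rank condition on the Jacobian.

For the comparison with the lower bound we need uniform constants. Let $[\Phi]_p$ be the largest of the numbers $\sup\|D^i\Phi\|$, $2\le i\le l+1$, and the $\nu$-Hölder constant of $D^{l+1}\Phi$. Let $\mathcal F_p$ be the class of functions $\frac12\|x\|^2+\Phi(x)$ with $[\Phi]_p\le\frac12$. Their Hessians have spectrum in $[\frac12,\frac32]$.

**Corollary 1** *Let $1<T<\tau(p)$. There exist $c,\epsilon_0>0$, depending only on $p,T,\eta,\Delta_0$, with the following property. If $f_1,\dots,f_m\in\mathcal F_p$ and $x_0$ is within distance $\epsilon\le\epsilon_0$ of a Pareto point, then Algorithm 1 with Rule 1 converges to a Pareto point $x^*$, and*

$$\|x_k-x^*\|\le\epsilon^{\,cT^k}\qquad(k\ge0).$$

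*Proof* We may take $\kappa=\frac32$. Lemma 2 holds with $\delta=\frac14$ and $K=8$, since then $B_j\succeq\frac14I$. By strong convexity, critical points are Pareto optimal, and $F(y)\le F(x)$ implies $\|y-x\|\le4\omega(x)$.

As $\omega_0\le\frac32\epsilon$, all iterates lie within $6\epsilon$ of $x_0$. Hence (A4) holds, $\omega_k\le11\epsilon$, and all trial points lie within $O(\sqrt\epsilon)$ of $x_0$. Also $b_0=0$. For small $\epsilon_0$, every assertion made above for large $k$ therefore holds from $k=0$, with constants independent of $n$, $m$ and $F$. Apply (11) with $k_1=0$ and a number between $T$ and $\tau(p)$ in place of $T$, and use (7). □

## 6 Optimality of the order

An *alternating method* proceeds as follows for $k=0,1,\dots$. It chooses $x_k$ and receives the Jacobian there. It then chooses $z_k$ and receives the Hessians there. It may also request values of $F$ at any time and at any points. Every choice is an arbitrary deterministic function of all the previous answers. The algorithm of [4] is of this form. So is Algorithm 1, if its initialization is counted as one iteration.

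**Theorem 3** *Let $p\ge2$ and $T>\tau(p)$. There exists $\epsilon_0>0$, depending only on $p$ and $T$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $n\ge2N+M+3$. Consider an alternating method on $\mathbb R^n$ that requests at most $M$ function values before choosing $x_N$. Then there is $f\in\mathcal F_p\cap C^\infty$, whose minimizer satisfies $\|x^*\|\le\epsilon$, such that the method applied to $F=(f,\dots,f)$ gives*

$$\|x_N-x^*\|\ge\epsilon^{\,4T^N}.$$

Here $x^*$ is the only critical point of $F$. Thus no alternating method satisfies the estimate of Corollary 1 in all dimensions with $T>\tau(p)$.

The function $f$ is built from $\frac12\|x\|^2$ by subtracting terms supported in the closed unit ball $\mathcal B$. A query outside $\mathcal B$ gives no information, and a point $x_N$ outside $\mathcal B$ satisfies the conclusion trivially. Replacing such points by the origin, we may assume that all the points chosen lie in $\mathcal B$.

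In this section $C$ depends only on $p$. A *unit form* is a function $x\mapsto u^Tx$ with $\|u\|=1$. For a polynomial $\psi$, put

$$|\psi|_*=\sum_{i=0}^{l+2}\frac1{i!}\sup_{\mathcal B}\|D^i\psi\|.$$

This norm is submultiplicative by Leibniz's rule, and it equals $2$ on unit forms. If $\hat x$ is the minimizer of the function built so far, the *size* of $\psi\ne0$ is $|\psi(\hat x)|/|\psi|_*$. The size of a product is at least the product of the sizes.

Enumerate $x_0,z_0,x_1,z_1,\dots$ as $y_1,y_2,\dots$. At stage $i$, a function is *invisible* if it vanishes at the points $x_k$ among $y_1,\dots,y_{i-1}$, and its gradient vanishes at the points $z_k$ among them.

**Lemma 6** *Let $i\le2N+1$ and $f=\frac12\|x\|^2-\sum_{j<i}\Phi_j$, with $[\Phi_j]_p\le2^{-j-1}$ and $\|\hat x\|\le\frac14$. Run the method on $f$ until it chooses $y_i$. Suppose that $V>0$ is of one of the following kinds:*

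*(a) $V$ is the size of an invisible polynomial;*

*(b) $V=R^p$, where $R\le\frac12$ and each $x_k$ among $y_1,\dots,y_{i-1}$ is at distance at least $R$ from $\hat x$.*

*Then for every $0<v\le C^{-i}V$ there are a unit form $\xi$ and a $C^\infty$ function $\Phi_i$, supported in $\mathcal B$, with $[\Phi_i]_p\le2^{-i-1}$, such that:*

- *the method chooses the same points $y_1,\dots,y_i$ on $f-\Phi_i$, and $\xi$ vanishes at them;*
- *the minimizer $\hat x'$ of $f-\Phi_i$ satisfies $\xi(\hat x')=v$ and $\|\hat x'-\hat x\|\le3v$.*

*Proof* In case (a), take the origin as center and $R=1$. In case (b), take $\hat x$ as center. Divide the region between the radii $R/2$ and $R$ into $i$ open shells of equal width. One of them contains none of $y_1,\dots,y_{i-1}$. Let $\beta$ be a smooth radial function that passes from $1$ to $0$ in the middle third of this shell. It is constant near each of those points, and $\|D^j\beta\|\le C(i/R)^j$ for $j\le l+2$, independently of $n$.

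Put $\tilde\psi=\pm\beta\psi/|\psi|_*$ in case (a), where $\psi$ is the given polynomial, and $\tilde\psi=R^p\beta$ in case (b). Then $\tilde\psi$ is invisible, and $\tilde\psi(\hat x)=V$ for the right choice of sign.

Choose a unit vector $u$ orthogonal to $\hat x$, to $y_1,\dots,y_i$, and to the points where values have been requested. This is possible since $n\ge2N+M+3$. Let $\xi(x)=u^Tx$. Where $\xi$ vanishes we have

$$\xi\tilde\psi=0,\qquad\nabla(\xi\tilde\psi)=\tilde\psi u,\qquad\nabla^2(\xi\tilde\psi)=u\nabla\tilde\psi^T+\nabla\tilde\psi\,u^T .$$

Hence subtracting a multiple of $\xi\tilde\psi$ changes none of the answers given so far.

Since $|\xi|\le R$ on the support of $\beta$, in both cases $\|D^j(\xi\tilde\psi)\|\le Ci^{l+2}R^{p+1-j}$ for $j\le l+2$. The Hölder constant of $D^{l+1}$ is at most $2\sup\|D^{l+1}\|^{1-\nu}\sup\|D^{l+2}\|^\nu$, and the powers of $R$ cancel in this product. Thus $[\xi\tilde\psi]_p\le Ci^{l+2}$. Consequently $\Phi_i=a\xi\tilde\psi$ satisfies the required bound for $0\le a\le2C^{-i}$, after enlarging $C$.

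The gradient of $f-\Phi_i$ at $\hat x$ is $-aVu$. Its minimizer is therefore $\hat x_a=\hat x+aVA^{-1}u$, where $A$ is an average of Hessians and has spectrum in $[\frac12,\frac32]$. It follows that

$$\xi(\hat x_a)\ge\tfrac23aV,\qquad\|\hat x_a-\hat x\|\le2aV\le3\xi(\hat x_a).$$

Since $\hat x_a$ is continuous in $a$, some admissible $a$ gives $\xi(\hat x_a)=v$. □

*Proof of Theorem 3* Put $\alpha=1+\sqrt2$ and $\tau=\tau(p)$, and define $\sigma>0$ by $(1+\sigma)\tau=T$. At stage 1, apply Lemma 6 with the polynomial $1$ and $v=e_0=\epsilon^\alpha$.

At stage $2k+1$ we shall have a unit form that vanishes at $x_0,\dots,x_k$ and has value $e_k$ at $\hat x$. The construction ends at stage $2N+1$, and then $\|x_N-x^*\|\ge e_N$. The values $v$ used at stages $2k+1$ and $2k+2$ will be at most $\epsilon^{\sqrt2(3/2)^k}$. Hence $\|\hat x\|\le\epsilon$ throughout, if $\epsilon_0$ is small.

If $p\le\alpha$, subtract nothing at the even stages. At stage $2k+3$, use Lemma 6(b) with $R=e_k$ and $v=e_{k+1}=e_k^{(1+\sigma)p}$. This is allowed for small $\epsilon_0$, and it gives $e_N=\epsilon^{\alpha T^N}$.

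From now on $p>\alpha$. Let $\bar p=\min\{4,\max\{p,1+2\sqrt2\}\}$, so that $\tau^2=\bar p+2$. We write $A\gtrsim B$ for $A\ge B/C$. The symbols $\sim$ and $o(\cdot)$ refer to $\epsilon\to0$, uniformly in $k$ and in the method. We fix a small absolute constant $\theta\le1/40$, which will be restricted further in Case 3.

*The invariant.* After stage $2k+1$ the construction has type 1, 2 or 3. There are numbers $h\le\epsilon^{(3/2)^k}$ and $e=e_k=h^a$, where

$$a=\alpha,\qquad a=\bar p/2,\qquad a=\sqrt2$$

for the three types respectively. The following properties hold.

- A unit form $\xi$ vanishes at $x_0,\dots,x_k$ and $z_0,\dots,z_{k-1}$, and $\xi(\hat x)=e$.
- A polynomial $\chi$ with $|\chi|_*\le2$ vanishes at $z_0,\dots,z_{k-1}$, and $\chi(\hat x)\sim h$.
- In type 3, $\chi$ is a unit form that also vanishes at $x_0,\dots,x_{k-1}$. Moreover, there are a number $g\in[h^{1/\sqrt2},1]$ and a unit form $\zeta$ vanishing at $x_0,\dots,x_{k-1}$ and $z_0,\dots,z_{k-2}$, with $\zeta(\hat x)\sim g$ and $|\zeta(z_{k-1})-g|\le3\theta g$.

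For $k=0$ we take type 1, $h=\epsilon$ and the constant polynomial $\chi=h$.

Since $h\le\epsilon^{(3/2)^k}$, at stages $2k+2$ and $2k+3$ Lemma 6 permits any $v$ with $V\gtrsim h^{-\sigma}v$, provided that $\epsilon_0$ is small.

*Stage $2k+2$.* The polynomial $\xi\chi$ is invisible and has size $\gtrsim eh$. Lemma 6 gives a unit form $\xi'$ that vanishes at all the points up to $z_k$ and has value $(eh)^{1+\sigma}$ at the new minimizer. The minimizer moves by $o(e)$. So now $\xi(\hat x)\sim e$, and the other relations persist.

*Stage $2k+3$.* Write $x=x_k$ and $z=z_k$. Call $z$ *aligned* if $\chi(z)\ne0$ and $\mu=\xi(z)/\chi(z)$ satisfies $|\mu h/e-1|\le\theta$. We use three polynomials that vanish at $z_0,\dots,z_k$.

**(P1)** If $z$ is not aligned, there is one of size $\gtrsim e$. Indeed, take $\chi$ if $\chi(z)=0$. Otherwise take $\xi-\mu\chi$. Its absolute value at $\hat x$ is $\gtrsim e(1+|\mu|h/e)$, and its norm is at most $2(1+|\mu|)\le2(1+|\mu|h/e)$.

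**(P2)** If $|\chi(z)-h|>\theta h$, then $\chi\cdot(\chi-\chi(z))$ has size $\gtrsim h^2$.

**(P3)** In type 3, if $|\zeta(z)-g|>\theta g$, then $\chi\cdot(\zeta-\zeta(z))$ has size $\gtrsim hg\ge h^{1+1/\sqrt2}$.

In each of the following cases we specify a new type, with exponent $a'$, and a number $\gamma\ge3/2$. We put

$$h'=h^{(1+\sigma)\gamma},\qquad e'=(h')^{a'} .$$

We exhibit a polynomial $\chi'$ that vanishes at $z_0,\dots,z_k$, with $\chi'(\hat x)=h'$ and $|\chi'|_*\le2$. For this it suffices to rescale one of size $\gtrsim h^\gamma$. We also exhibit a number $V\gtrsim h^{-\sigma}e'$ as in Lemma 6. Applying that lemma with $v=e'$ moves the minimizer by $o(h')$ and restores the invariant.

*Case 1: $z$ is aligned and $|\chi(z)-h|\le\theta h$.* The new type is 3, with $\gamma=1+a$ and $\chi'=\xi'$. The new $\zeta$ and $g$ are $\xi$ and $e$. They have the required properties, because $|\xi(z)-e|\le3\theta e$ and $a/(1+a)\le1/\sqrt2$. Consider

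$$\psi=\xi\cdot\big(\xi-2\xi(z)\Gamma\big),\qquad\Gamma=1-\big(1-\chi/\chi(z)\big)^2 .$$

It vanishes at $x_0,\dots,x_k$. Both factors vanish at $z_0,\dots,z_{k-1}$. Also $\nabla\psi(z)=0$, since $\Gamma(z)=1$ and $\nabla\Gamma(z)=0$. Thus $\psi$ is invisible.

We have $0.99\le\Gamma(\hat x)\le1$, so $|\psi(\hat x)|\ge e^2/2$. Moreover $|\psi|_*\le C(1+e/h^2)$. Therefore

$$V\gtrsim\min\{e^2,eh^2\}\ge(eh)^{\sqrt2}\ge h^{-\sigma}e'.$$

The middle inequality holds because $\sqrt2\le a\le\alpha$.

*Case 2: Case 1 does not hold, and either the type is 1 or 2, or (P1) or (P3) applies.* The new type is 1. By (P1)–(P3), there is a polynomial $\chi''$ vanishing at $z_0,\dots,z_k$ with size $\gtrsim h^{\gamma_0}$, where

$$\gamma_0=\alpha,\qquad\gamma_0=2,\qquad\gamma_0=1+1/\sqrt2$$

for the old types 1, 2 and 3 respectively. Let $\gamma=(1+a+\gamma_0)/\alpha$. Its values are $\alpha$, $(\bar p+6)/(2\alpha)$ and $1+1/\sqrt2$. In each case $\gamma\ge\gamma_0$, so $\chi'$ is obtained by rescaling $\chi''$. The product $\xi'\chi''$ is invisible, and its size is

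$$V\gtrsim(eh)^{1+\sigma}h^{\gamma_0}\ge h^{-\sigma}e'.$$

*Case 3: the type is 3, $z$ is aligned, $|\zeta(z)-g|\le\theta g$ and $|\chi(z)-h|>\theta h$.* This is the only remaining possibility. The new type is 2, with $\gamma=2$, and (P2) gives $\chi'$. It suffices to find $V\gtrsim h^{\bar p}$. Put

$$u_0=\zeta(x)/g,\qquad u_1=\zeta(z_{k-1})/g,\qquad u_2=\zeta(z)/g .$$

Both $u_1$ and $u_2$ are within $3\theta$ of $1$.

Suppose first that $|u_0-1|>\frac14$. The polynomial $W(u)=u^2(u-u_0)/(1-u_0)$ has coefficients bounded by $5$, and $W(1)=1$. We seek a quadratic $Q$ such that $P=WQ$ satisfies

$$P(1)=1,\qquad P'(u_1)=0,\qquad P'[u_1,u_2]=0 .$$

The last expression is the divided difference of $P'$, read as $P''(u_1)$ if $u_1=u_2$. Write $Q$ in the basis $1$, $u-1$, $(u-1)^2$. For $u_1=u_2=1$ the linear system is triangular, with diagonal $1,1,2$ and bounded entries. For small $\theta$ it therefore has a solution bounded by an absolute constant. The polynomial $g^5P(\zeta/g)$ is invisible and has bounded norm. Its size is $\gtrsim g^5\ge h^{5/\sqrt2}\ge h^{\bar p}$.

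Suppose now that $|u_0-1|\le\frac14$. Call a polynomial *almost invisible* if it has norm at most $C$ and satisfies all the conditions of invisibility, except possibly that of vanishing at $x$. One such polynomial is

$$\Theta=g^4\int_0^{\zeta/g}u(u-u_1)(u-u_2)\,du .$$

For $u_1=u_2=1$ and an upper limit in $[\frac34,\frac54]$, the integral lies in $[0.079,0.09]$. Hence, for small $\theta$, both $\Theta(x)$ and $\Theta(\hat x)$ lie in $[0.07g^4,0.1g^4]$.

Let $\varphi$ be almost invisible. Suppose that the larger of $|\varphi(x)|$ and $|\varphi(\hat x)|$, denoted by $D$, is positive and at least twice the smaller. Then $\Theta(x)\varphi-\varphi(x)\Theta$ is invisible. Its norm is at most $C(g^4+D)$, and its absolute value at $\hat x$ is at least $0.02g^4D$. So its size is $\gtrsim\min\{g^4,D\}$. Since $g^4\ge h^{2\sqrt2}\ge h^{\bar p}$, any such $\varphi$ with $D\gtrsim h^{\bar p}$ suffices. Three situations remain.

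- If $|\chi(x)|\ge h/10$, take $\varphi=(\xi-\mu\chi)^2$, which is almost invisible. Alignment gives $\varphi(x)\ge(1-\theta)^2e^2/100$ and $\varphi(\hat x)\le(\theta+o(1))^2e^2$. Thus $\varphi(\hat x)\le\varphi(x)/2$ and $D\gtrsim e^2=h^{2\sqrt2}\ge h^{\bar p}$.

- If $|\chi(x)|<h/10$ and $p\le4$, then $x_0,\dots,x_k$ are at distance at least $h/2$ from $\hat x$, because $\chi$ is a unit form. Lemma 6(b) applies directly, with $V=(h/2)^p\gtrsim h^{\bar p}$.

- If $|\chi(x)|<h/10$ and $p>4$, let $c=\chi(z)$ and take
$$\varphi=\int_0^\chi u(u-c)^2du=\chi^2\Big(\frac{\chi^2}4-\frac{2c\chi}3+\frac{c^2}2\Big),$$
which is almost invisible. The quadratic form in parentheses has trace $3/4$ and determinant $1/72$, so its eigenvalues lie in $[\frac1{54},\frac34]$. Hence
$$0\le\varphi(x)\le\tfrac3{400}h^2(h^2+c^2),\qquad\varphi(\hat x)\ge\tfrac{1-o(1)}{54}h^2(h^2+c^2).$$
Thus $\varphi(x)\le\varphi(\hat x)/2$ and $D\gtrsim h^4=h^{\bar p}$.

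This completes Case 3 and the construction.

*The growth of the exponents.* Give the three types the weights

$$w_1=2+\sqrt2,\qquad w_2=\tau^2/2,\qquad w_3=\tau .$$

Every transition satisfies $\gamma\,w_{\rm new}\le\tau\,w_{\rm old}$, as the table shows.

| Transition | $\gamma$ | The inequality reduces to |
|---|---|---|
| $1\to1$, $3\to3$ | $\alpha$ | $\alpha\le\tau$ |
| $1\to3$ | $2+\sqrt2$ | an equality |
| $2\to3$ | $\tau^2/2$ | an equality |
| $3\to2$ | $2$ | an equality |
| $3\to1$ | $1+1/\sqrt2$ | $\alpha^2\le\tau^2$ |
| $2\to1$ | $(\tau^2+4)/(2\alpha)$ | $\sqrt2(\tau^2+4)\le\tau^3$ |

At $\tau=\alpha$ the last inequality reads $4+7\sqrt2\le7+5\sqrt2$, which is true. It persists for $\tau\ge\alpha$ because $\tau^3/(\tau^2+4)$ is increasing.

Therefore $w\log(1/h)$ is multiplied by at most $(1+\sigma)\tau=T$ in each iteration. All the weights are at least $\alpha$, and $e\ge h^\alpha$. Hence

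$$\log(1/e_N)\le w_1T^N\log(1/\epsilon)\le4T^N\log(1/\epsilon).\qquad\square$$

## 7 Conclusions

Quadratic convergence is not the limit of a multiobjective trust region method that uses one Jacobian and one set of Hessians per iteration. Under (A1)–(A5), Algorithm 1 with Rule 1 has r-order at least $\tau(p)$, which equals $\sqrt6$ when the fourth derivatives are Lipschitz continuous. The price is a second subproblem in some iterations. Among deterministic alternating methods with dimension-independent guarantees, this order is optimal for every $p\ge2$.

The lower bound needs a dimension that grows with the number of queries. It does not cover randomized methods, or schedules that group several evaluations of the same kind. These questions, and a numerical study of the algorithm, are left for future work.
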